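# Sharp Limits on Robustness to Click Bots in Sequential Learning from Threshold Users

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how robust to bots a ranker trained on sessions of clicks can be. The SAROS algorithm defends itself by limiting the number of click blocks per user, but its convergence analysis contains no bots. We study a linear scoring model of fixed dimension. Each of $N$ users sees $m$ items drawn from a known uniform distribution, honest users click above a personal threshold, and a small constant fraction $\varepsilon$ of users are bots that must answer each item before seeing the next. For large $N$ and $4\le m\le N$, the minimax error on the weights is, up to constant factors,
$$\varepsilon\,\max\Big\{2^{-m},\ \frac{k^{3/2}\,2^{-k}}{m}\Big\},\qquad k=\sqrt{2\log_2N}.$$
It becomes $\varepsilon/m$ if the learner ignores the order within sessions, or if bots see their whole session in advance. With a fixed cap of $B$ blocks per user, it becomes $\varepsilon\min\{m,\log N/\log\log N\}^{-2B}$. The optimal learner reweights passively logged sessions so that they imitate a binary search. Its running time is exponential in the dimension.

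## 1 Introduction

Recommender systems are trained on clicks, and some clicks come from bots. Burashnikova, Maximov and Amini (2019) proposed SAROS with this threat in mind. Their algorithm reads each session in time order and cuts it into blocks, each made of non-clicked items followed by a click. It takes one gradient step per block, and two thresholds $b$ and $B$ on the number of blocks limit the influence of a user. They give an $O(1/\sqrt N)$ convergence bound after $N$ users, which Burashnikova et al. (2020) extend. Neither analysis models the bots.

Their setting restricts a bot in two ways. The system chooses the items, so the bot controls only the clicks. The interaction is also sequential, so the bot answers before it knows what comes next. It is natural to ask how much robustness these restrictions make possible, and how much of it survives a cap on the number of blocks.

In this paper, we answer both questions, up to constant factors, for noiseless users who share a linear score and have individual click thresholds. The dimension and the cap $B$ are fixed, the fraction $\varepsilon$ of bots is a small constant, $N$ is large, and sessions have length $4\le m\le N$. With $k=\sqrt{2\log_2N}$, the results are as follows.

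| The learner reads | A bot sees | Minimax error |
|---|---|---|
| whole sessions, in order | the items shown so far | $\varepsilon\max\{2^{-m},\,k^{3/2}2^{-k}/m\}$ |
| the first $B$ blocks, in order | the items shown so far | $\varepsilon\min\{m,\log N/\log\log N\}^{-2B}$ |
| whole sessions, without order | the items shown so far | $\varepsilon/m$ |
| whole sessions, in order | its whole session | $\varepsilon/m$ |

Honest sessions are exchangeable, so without bots their order carries no information. With bots and enough users, the order reduces the error from $\varepsilon/m$ to $\varepsilon2^{-m}$. This supports the sequential viewpoint of SAROS. A fixed cap, however, gives up most of the gain. Moreover, no learner has an error polynomially small in $N$ when $m=N^{o(1)}$.

Section 2 discusses earlier work. Section 3 describes the model and our algorithm, Section 4 states the results, and Section 5 lists what remains open. All proofs are in Appendix A.

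## 2 Related work

In the contamination model of Huber (1964), an outlier is arbitrary. Lower bounds come from making two contaminated laws coincide (Chen, Gao and Ren, 2018), and we follow this scheme. Qiao and Valiant (2018) and Jain and Orlitsky (2020) study batches of which a fraction is arbitrary, and the effect of the bad batches then decays polynomially in the batch size. Golrezaei et al. (2020) study fake users when the platform chooses its rankings adaptively. Our learner has no control over the display.

The closest work is that of Diakonikolas, Gao, Kane, Pensia and Xie (2026), on Gaussian regression with clean covariates and contaminated responses. By selecting rare, large covariates, they improve the error from $\varepsilon$ to the optimal $\varepsilon/\sqrt{\log N}$, for fixed $\varepsilon$ and dimension. The principle that rare clean covariates give extra robustness appears there. Their observations are single responses, so order plays no role. Our covariates are bounded, and Theorem 2 shows that more users do not lower the error below order $\varepsilon/m$ when bots see all their covariates first.

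Causal and omniscient adversaries have long been distinguished in coding theory (see Chen, Jaggi and Langberg, 2015). Lanzenberger and Maurer (2020) relate couplings of interactive systems to adaptive distinguishers, which suggests why adaptive search should govern the limit $N\to\infty$. For finite $N$, our lower bound needs an online strategy that gives every threshold labelling a large probability. This is close to the stochastic sequential covers of Wu, Heidari, Grama and Szpankowski (2022); see also Wu and Szpankowski (2026). The 2022 bound on the logarithm of the cover size is linear in $\log(1/\delta)$, where $\delta$ is the failure probability. At $\delta\approx1/N$, it would give only a polynomially small lower bound. We need the sharp square-root dependence, for a known item law.

We also use standard tools: the threshold model with individual effects (Manski, 1987), trajectory importance weights (Precup, Sutton and Singh, 2000), estimation by pairwise tests (Birgé, 1983), and the folklore "egg-dropping" search. To our knowledge, the rates above and the separations between them are new.

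## 3 Problem Setting and Framework

An item is a pair $x=(v,z)$. Under the display distribution $\mathcal D$, the coordinate $v$ is uniform on $[0,1]$ and $z$ is independently uniform on the unit ball of $\mathbb R^d$. Weights lie in $\Omega=\{\omega\in\mathbb R^d:\|\omega\|\le1/8\}$, and the score of an item is
$$s_\omega(x)=v+\langle\omega,z\rangle .$$
The coefficient of $v$ is set to one because a ranking does not determine the scale of the score. Conditioning on $z$ gives a fact that we use throughout:

**(F)** On the event $s_\omega\in[1/8,7/8]$, the law of $(s_\omega,z)$ is the product of Lebesgue measure and the uniform law on the ball.

Each of $N$ users is shown $m$ independent items $x_1,\dots,x_m\sim\mathcal D$ and gives answers $y_1,\dots,y_m\in\{0,1\}$, where $1$ is a click. Each user is a bot with probability $\varepsilon$, independently of the past and of the items.

- An **honest user** draws a threshold $a$ from an unknown law $\pi$ on $[1/4,3/4]$ and answers $y_t=\mathbf 1\{s_{\omega^*}(x_t)>a\}$.
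- An **online bot** knows $\omega^*$, $\pi$, the learning algorithm and all earlier sessions. It chooses $y_t$, possibly at random, after seeing $x_1,\dots,x_t$.
- A **clairvoyant bot** also sees $x_{t+1},\dots,x_m$.

A *block* closes at each click that immediately follows a non-click. Given $a$, honest answers are independent Bernoulli$(1-a)$ variables, whatever the weights. A bot that imitates an honest user with other weights therefore cannot be detected from its number of blocks.

### 3.1 Learning Objective

The learner knows $\mathcal D$ and $\varepsilon$, may use private randomness, and returns $\hat\omega$. We study
$$R=\inf_{\hat\omega}\ \sup_{\omega^*,\ \pi,\ \text{online bots}}\mathbb E\|\hat\omega-\omega^*\| .$$
This error measures ranking quality. By (F), if $\|\omega-\omega^*\|\le1/16$, then $\omega$ misorders a random clicked and a random non-clicked item of an honest user with probability $\|\omega-\omega^*\|^2/(2(d+2)a(1-a))$.

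We consider three variants of $R$.

- $R^{\rm set}$ allows only *order-blind* learners, which see each session as an unordered collection of pairs $(x_t,y_t)$. BPR (Rendle et al., 2009) is order-blind.
- $R^{\rm cl}$ allows all learners, against clairvoyant bots.
- $R^B$ allows only *capped* learners, which see each session until its $B$-th block closes or the session ends.

SAROS with fixed thresholds is capped. Its variants, such as attaching trailing clicks to a block or discarding users with too many blocks, read at most two further blocks.

### 3.2 Algorithm PROBE

A **probe** reads a logged session in consecutive windows. Before each window, it uses the earlier part of the session and private randomness to choose a length $r$ and to *request* a set $A$ of items with $\mathcal D(A)>0$. The window receives the factor
$$\frac{\mathbf 1\{\text{the window contains an item of }A\}}{1-(1-\mathcal D(A))^r}.$$
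The first item of $A$ in the window is *selected*. The probe may stop after any window, and it stops if a factor is zero. Its weight $w$ is the product of the factors.

For an honest user or an online bot, the items of a window are independent of everything before it. Each factor therefore has conditional mean one, and
$$\mathbb E\,w=1. \tag{1}$$
Under the reweighted law $\tilde{\mathbb P}=w\,\mathbb P$, every request is met and the selected item has law $\mathcal D(\cdot\mid A)$. The probe thus behaves as if it chose the items. By (1), a bot cannot increase its expected weight.

Fix an accuracy $\kappa$ and a $\kappa$-net $\mathcal N$ of $\Omega$ with $|\mathcal N|\le(C/\kappa)^d$. A *test pair* is a pair $(\omega,\omega')\in\mathcal N^2$ with $\|\omega'-\omega\|\ge10\kappa$. With $e=(\omega'-\omega)/\|\omega'-\omega\|$ and a target $g\in\mathbb R$, define
$$A^-(g)=\{x:\ g-s_\omega(x)\in[2\kappa,3\kappa],\ \langle e,z\rangle\ge\tfrac12\},$$
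$$A^+(g)=\{x:\ s_\omega(x)-g\in[2\kappa,3\kappa],\ \langle e,z\rangle\le-\tfrac12\}.$$
The user **objects** to $\omega'$ if, for some target $g$, the probe requests both sets, the item selected in $A^-(g)$ is not clicked, and the item selected in $A^+(g)$ is clicked.

> **Algorithm PROBE**
>
> **Input:** $N$ sessions, an accuracy $\kappa$, and one probe for each test pair.
>
> 1. For each test pair $(\omega,\omega')$, run its probe on every session, with fresh randomness.
> 2. Let $S(\omega,\omega')$ be the average over sessions of $w\cdot\mathbf 1\{\text{the user objects}\}$.
>
> **Return** any $\omega'\in\mathcal N$ such that $S(\omega,\omega')\le2\varepsilon$ for all test pairs $(\omega,\omega')$, or $0$ if there is none.

The probes are specified in Appendix A. They first search for the user's threshold and then place the target near it.

## 4 Analysis

Constants $c,C$, and those hidden in $\asymp$, depend only on $d$. In Theorem 3 they may also depend on $B$, and in Theorem 4 on the noise level. The same holds for $\varepsilon_0$ and $N_0$ below.

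**Assumption 1.** *We have $4\le m\le N$, $\ 1/\log N\le\varepsilon\le\varepsilon_0$ and $N\ge N_0$, where $\varepsilon_0>0$ is a small enough constant and $N_0$ is a large enough constant.*

Our main result gives the best accuracy of any learner.

**Theorem 1.** *Under Assumption 1, with $k=\sqrt{2\log_2N}$,*
$$R\asymp\varepsilon\,\max\Big\{2^{-m},\ \frac{k^{3/2}\,2^{-k}}{m}\Big\}.$$

To see where $k$ comes from, note that the $i$-th query of a binary search occurs by chance with probability about $2^{-i}$. A search of depth $n$ thus appears once in about $2^{n^2/2}$ sessions, and an online bot cannot tell in advance that it is in such a session. The lower bound shows that no other use of the data does better.

The gain needs both a learner that uses the order and a bot that is constrained by it.

**Theorem 2.** *Under Assumption 1, $R^{\rm set}\asymp R^{\rm cl}\asymp\varepsilon/m$. Both risks are at least $\varepsilon/(4m)$ for all $N\ge1$, $m\ge2$ and $0<\varepsilon\le1/2$.*

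The next result gives the cost of the cap.

**Theorem 3.** *Fix $B\ge1$. Under Assumption 1,*
$$R^B\asymp\varepsilon\,\min\Big\{m,\ \frac{\log N}{\log\log N}\Big\}^{-2B}.$$

The lower bound covers every loss, step size and lower threshold $b$ that a capped learner might use. The upper bound is attained by PROBE, and we do not claim that SAROS attains it. When $m$ is large and at most $\log N/\log\log N$, a single block read in order is already worth more than a whole unordered session.

Finally, the benefit of the order does not depend on noiseless clicks.

**Theorem 4.** *Suppose that each honest answer is flipped independently with a known probability $\nu<1/2$. Under Assumption 1, the lower bounds of Theorems 1 and 2 still hold, and $R\le C\,2^{-c\min\{m,k\}}$.*

## 5 Conclusion

For threshold users and a small constant fraction of bots, we determined the minimax error up to constant factors, with and without a fixed cap on the number of blocks. Reading sessions in order can reduce the effect of online bots exponentially in the session length. A cap of $B$ blocks limits this reduction to a polynomial of degree $2B$.

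The results are statistical, and we report no experiments. PROBE needs the display distribution and takes time exponential in $d$. We leave open the existence of an efficient version, the sharp rate under click noise, and the case of a cap that grows with $m$ or is estimated from the data.

## A Proofs

In the lower bounds, $\pi$ is uniform on $[1/4,3/4]$, with distribution function $F$ and density $f\le2$. Bots act independently across sessions. We write $x=(x_1,\dots,x_m)$ for the items of a session. The probability that honest answers begin with the word $y$ is
$$P_\omega(y\mid x)=\Big(F\big(\min_{t:y_t=1}s_\omega(x_t)\big)-F\big(\max_{t:y_t=0}s_\omega(x_t)\big)\Big)_+, \tag{2}$$
with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. In particular, $|P_\omega-P_0|\le4\|\omega\|$. An online strategy is described in the same way by probabilities $Q(y\mid x)$ that depend only on the first $|y|$ items.

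We use the two-point bound: if two weights at distance $\delta$ give data laws at total variation distance $\Delta$, then every learner has expected error at least $\delta(1-\Delta)/2$ at one of them.

### A.1 Technical lemmas

Let $\mathcal T$ be the set of words that the learner can observe. This is $\{0,1\}^m$ for $R$. For $R^B$, it is the set of words stopped at the $B$-th block or at length $m$. Put $Y(x)=\{y\in\mathcal T:P_0(y\mid x)>0\}$.

**Lemma 1.** *Let $\varepsilon\le1/2$ and $G\ge1$. If an online strategy $Q$ satisfies*
$$\mathbb E\,\#\{y\in Y(x):Q(y\mid x)<1/G\}\le\frac{G}{2N},$$
*then the corresponding risk is at least $\varepsilon/(16G)$.*

**Proof.** Take $\omega_1$ of norm $\varepsilon/(4G)$ and define
$$H=Q+\frac{1-\varepsilon}{\varepsilon}\,(P_{\omega_1}-P_0).$$
Then $H(y)$ depends only on the first $|y|$ items, $H(\emptyset)=1$, and $H(y)=H(y0)+H(y1)$. We have $H\ge Q-1/G$ everywhere and $H\ge0$ on $\mathcal T\setminus Y(x)$. Hence $\mathbb E\sum_{y\in\mathcal T}H(y)_-\le1/(2N)$.

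Let $Q'$ be the online strategy that, after the word $y$, answers $i\in\{0,1\}$ with probability proportional to $H(yi)_+$. If both numbers vanish, it answers arbitrarily. Since $H(y)_+\le H(y0)_++H(y1)_+$, induction on $|y|$ gives $Q'\le H_+$. Both $Q'$ and $H$ have total mass one on $\mathcal T$, so
$$\tfrac12\sum_{\mathcal T}|Q'-H|=\sum_{\mathcal T}(Q'-H)_+\le\sum_{\mathcal T}H_- .$$
By construction, $(1-\varepsilon)P_{\omega_1}+\varepsilon Q=(1-\varepsilon)P_0+\varepsilon H$. The laws of one session under $(\omega_1,Q)$ and $(0,Q')$ are therefore within $1/(2N)$ in total variation. The laws of $N$ sessions are within $1/2$, and the two-point bound applies. $\square$

The strategy $Q$ will be built from a potential. For an integer $p\ge1$, let $c_0=e^{-15}$ and
$$\lambda_j=c_0\,2^{j-p}j^{3/2}\sqrt{\frac{p-j+1}{p}}\quad(1\le j\le p),\qquad V(\lambda)=\prod_{j=1}^p\Big(1+\frac{\lambda}{\lambda_j}\Big),\qquad W=V^{1/p}.$$
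On $[0,\infty)$, $V$ is convex. The function $W$ is concave, being a geometric mean of positive affine functions.

**Lemma 2.** *For all $\lambda\ge0$,*
$$J:=\int_0^1\big(W(u\lambda)+W((1-u)\lambda)\big)^p\,du\le V(\lambda)+V'(\lambda).$$

**Proof.** Since $\lambda_{i+1}/\lambda_i\ge\sqrt2$, we have $\sum_{i\le j}\lambda_i\le4\lambda_j$ for every $j$. Also, $V'/V=\sum_i1/(\lambda+\lambda_i)$. From now on, let $j=\#\{i:\lambda_i\le\lambda\}$.

*Case $j=p$.* By concavity of $W$,
$$J\le2^pV(\lambda/2)=V(\lambda)\prod_i\Big(1+\frac{\lambda_i}{\lambda+\lambda_i}\Big)\le V(\lambda)\,e^{4\lambda_p/\lambda}\le V(\lambda)\Big(1+\frac{e^4\lambda_p}{\lambda}\Big).$$
This suffices, because $\lambda_p=c_0p$ and $V'/V\ge p/(2\lambda)$.

*Case $j<p$.* The integrand is symmetric about $1/2$ and nondecreasing on $[0,1/2]$. Thus $J$ is at most twice the integral over $[1/4,3/4]$. For $u$ in this range, the ratio $(\lambda_i+u\lambda)/(\lambda_i+\lambda)$ is at most $u(1+3\lambda_i/\lambda)$ if $i\le j$, and at most $1$ otherwise. Hence $V(u\lambda)\le e^{12}u^jV(\lambda)$.

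Put $\alpha=j/p$ and $u=(1+\tau)/2$. The coefficients $\binom{\alpha}{2i}$ with $i\ge1$ are nonpositive, so the binomial series gives
$$u^\alpha+(1-u)^\alpha\le2^{1-\alpha}\big(1-\alpha(1-\alpha)\tau^2/2\big).$$
Let $q=j(p-j)/p$. Using $\int_0^1e^{-q\tau^2/2}d\tau\le2/\sqrt{1+q}$ and $1+q\ge(j+1)(p-j)/p$, we obtain
$$\frac{J}{V(\lambda)}\le4e^{12}\,2^{p-j}\sqrt{\frac{p}{(j+1)(p-j)}} .$$
On the other hand, $\lambda<\lambda_{j+1}$ gives
$$\frac{V'(\lambda)}{V(\lambda)}\ge\frac{j+1}{2\lambda_{j+1}}=\frac{2^{p-j}}{4c_0}\sqrt{\frac{p}{(j+1)(p-j)}} .$$
As $16e^{12}c_0\le1$, the claim follows. $\square$

**Lemma 3.** *Let $\mathcal T=\{0,1\}^m$ and $m\ge p/2$. There is an online strategy $Q$ such that*
$$\mathbb E\sum_{y\in Y(x)}Q(y\mid x)^{1-p}\le V(m)\le\big(C\,m\,2^{p/2}p^{-3/2}\big)^p .$$

**Proof.** The values $v_1,\dots,v_t$ cut $[0,1]$ into $t+1$ cells. The thresholds in one cell all produce the same word. The strategy keeps a current cell and answers as those thresholds do. When a new value splits the cell into lengths $\ell'$ and $\ell''$, and $n$ items remain afterwards, it keeps one of the parts with probabilities proportional to $W(n\ell')$ and $W(n\ell'')$.

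Let $Q(I)$ be the probability of holding the cell $I$ at time $t$, and define
$$Z_t=\sum_IQ(I)^{1-p}\,V\big((m-t)|I|\big).$$
Consider a cell of length $\ell$ at time $t$, and let $n=m-t-1$. It is split with probability $\ell$, at a uniform point. Its two parts then contribute $Q(I)^{1-p}(W(n\ell')+W(n\ell''))^p$ to $Z_{t+1}$. By Lemma 2 and the convexity of $V$, its expected contribution is at most
$$Q(I)^{1-p}\big(V(n\ell)+\ell V'(n\ell)\big)\le Q(I)^{1-p}\,V((n+1)\ell).$$
So $\mathbb EZ_m\le Z_0=V(m)$. Every word of $Y(x)$ corresponds to a final cell, which proves the first inequality.

For the second, $\lambda_j\le c_0p\le m$ gives $W(m)\le2m/(\prod_j\lambda_j)^{1/p}$. Moreover,
$$\Big(\prod_j\lambda_j\Big)^{1/p}=c_0\,2^{-(p-1)/2}(p!)^{2/p}p^{-1/2}\ge c_0e^{-2}\,2^{-p/2}p^{3/2}.\qquad\square$$

We turn to the upper bounds. Consider a test pair $(\omega,\omega')$ and items $x^\pm\in A^\pm(g)$. The definitions give $s_\omega(x^+)-s_\omega(x^-)\ge4\kappa$ and $s_{\omega'}(x^-)-s_{\omega'}(x^+)\ge10\kappa-6\kappa$. Moving the weights by $\kappa$ moves each score by at most $\kappa$. We deduce the first two of the following facts, and the third follows from (F).

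- **(a)** If $\|\omega^*-\omega'\|\le\kappa$, then $x^-$ has a higher true score than $x^+$. Honest users never object.
- **(b)** If $\|\omega^*-\omega\|\le\kappa$, then $x^+$ has the higher true score. An honest user with $|a-g|<\kappa$ clicks $x^+$ and does not click $x^-$.
- **(c)** If $[g-3\kappa,g+3\kappa]\subset[1/8,7/8]$, then $\mathcal D(A^\pm(g))\ge c\kappa$.

**Lemma 4.** *Let Assumption 1 hold and let $N^{-2}\le\kappa\le1/48$. Suppose that the probe of every test pair $(\omega,\omega')$ has these two properties:*

1. *Its weight always satisfies $w\le N/\log^4N$.*
2. *If $\|\omega^*-\omega\|\le\kappa$, an honest user with any threshold in $[1/4,3/4]$ objects with $\tilde{\mathbb P}$-probability at least $8\varepsilon$.*

*Then PROBE has expected error at most $12\kappa$ against online bots.*

**Proof.** Let $\omega_0\in\mathcal N$ be within $\kappa$ of $\omega^*$. Conditionally on the earlier sessions, each summand of $S(\omega,\omega_0)$ has mean at most $\varepsilon$, by (a) and (1). Each summand of $S(\omega_0,\omega')$ has conditional mean at least $8\varepsilon(1-\varepsilon)\ge4\varepsilon$.

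All summands lie in $[0,N/\log^4N]$. The multiplicative Chernoff bounds need only these bounds on the conditional means. Each of the averages above is therefore on the wrong side of $2\varepsilon$ with probability at most $\exp(-c\varepsilon\log^4N)\le\exp(-c\log^3N)$.

There are at most $2(CN^2)^d$ such averages. With probability at least $1-N^{-2}$, the point $\omega_0$ thus passes all its tests and every point at distance at least $10\kappa$ from it fails one. The error is then at most $11\kappa$. It is always at most $1/4$. $\square$

### A.2 Proof of Theorem 1

**Lower bound.** The strategy that answers by fair coins has $Q=2^{-m}$. Lemma 1 with $G=2^m$ gives $R\ge\varepsilon2^{-m}/16$.

Let $p=\lceil k\rceil$. If $m<p/2$, then $2^{-m}\ge c\,k^{3/2}2^{-k}$ and we are done. Otherwise, take $Q$ from Lemma 3 and $G=(2N\,V(m))^{1/p}\ge1$. Then
$$\mathbb E\,\#\{y\in Y(x):Q(y\mid x)<1/G\}\le G^{1-p}V(m)=\frac G{2N}.$$
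Since $N=2^{k^2/2}$, we have $N^{1/p}\le2^{k/2}$, and so $G\le Cm\,2^kk^{-3/2}$. Lemma 1 gives the second term of the maximum.

**Upper bound.** Set
$$n=\min\Big\{m-4,\ \big\lfloor k-\tfrac12\log_2k-13\big\rfloor\Big\},\qquad r=\Big\lfloor\frac m{n+4}\Big\rfloor,\qquad h=\frac{2^{-n}}r,\qquad\kappa=\frac{4\varepsilon h}{c_1},$$
where $c_1\in(0,1)$ is an absolute constant defined below. Under Assumption 1, $n\ge0$ and $N^{-2}\le\kappa<h/512$. The probe for $(\omega,\omega')$ computes all scores with $\omega$ and uses at most $(n+4)r\le m$ items.

1. Read $2r$ items, requesting the whole item space. Let $I_0$ be the open interval from the largest non-clicked score to the smallest clicked score, and let $\ell_0$ be its length. Stop unless $I_0\subset[3/16,13/16]$ and $1/(32r)\le\ell_0\le1/(16r)$.
2. For $i=1,\dots,n$, use a window of length $r$ to request a score in the central part of $I_{i-1}$ of relative length $1/(2\sqrt n)$. The selected score splits $I_{i-1}$. Let $I_i$ be the lower part if the item is clicked, and the upper part otherwise. Stop if its length $\ell_i$ is below $2^{-i}\ell_0/4$.
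3. Draw $g$ uniformly in $I_n$. Request $A^-(g)$ and then $A^+(g)$, in two windows of length $r$.

*The weight.* We use $1-(1-\mu)^r\ge\frac12\min\{1,r\mu\}$. The $i$-th set of step 2 has mass at least $2^{-i}/(128r\sqrt n)$, so its factor is at most $256\sqrt n\,2^i$. By (c), each factor of step 3 is at most $C2^n/\varepsilon$. Therefore
$$\log_2w\le\tfrac12\big(n+\tfrac12\log_2k+11\big)^2+2\log_2(C/\varepsilon)\le\tfrac12(k-2)^2+2\log_2(C/\varepsilon).$$
This gives $w\le CN4^{-k}\log^2N\le N/\log^4N$ for large $N$.

*The objection probability.* Fix $a\in[1/4,3/4]$ and work under $\tilde{\mathbb P}$. First consider an ideal user, who answers $\mathbf 1\{s_\omega>a\}$.

By (F), the length $\ell_0$ and the relative position of $a$ in $I_0$ have joint density $2r(2r-1)\ell(1-\ell)^{2r-2}$ on $(0,1/16]\times(0,1)$. Step 1 thus succeeds with probability at least an absolute constant, which we call $4c_1$. Given success, the relative position is uniform and independent of $\ell_0$.

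In step 2, the split occurs at an independent relative position $\xi$ with $|\xi-\frac12|\le1/(4\sqrt n)$. The ratio $\rho_i=\ell_i/\ell_{i-1}$ equals $\xi$ with probability $\xi$, and $1-\xi$ otherwise. The position of $a$ in the new interval is again uniform, and independent of all lengths so far. If we ignore the stopping rule, the $\rho_i$ are therefore independent, with
$$\mathbb E\frac1{2\rho_i}=1,\qquad\mathbb E[2\rho_i]=1+4\,\mathbb E(\xi-\tfrac12)^2\le1+\frac1{4n}.$$

The sequence $2^{-i}\ell_0/\ell_i$ is a nonnegative martingale of mean one. By the maximal inequality, it exceeds $4$ at some step with probability at most $1/4$. By Markov's inequality, $\ell_n>6\cdot2^{-n}\ell_0$ has probability at most $e^{1/4}/6<1/4$. Independently of the lengths, $a$ lies in the middle half of $I_n$ with probability $1/2$. So with probability at least $c_1$, the probe reaches step 3, $h/128\le\ell_n\le h$, and $a$ lies in the middle half of $I_n$.

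On this event, every item whose answer was used has its score outside $I_n$, hence at distance at least $h/512>\kappa$ from $a$. If $\|\omega^*-\omega\|\le\kappa$, the real user gives the same answers to these items as the ideal one. Finally, $|g-a|<\kappa$ has conditional probability $2\kappa/\ell_n\ge2\kappa/h$. By (b), the user objects with probability at least $2c_1\kappa/h=8\varepsilon$.

Lemma 4 now gives $R\le C\varepsilon h$. If $n=m-4$, then $h=16\cdot2^{-m}$. Otherwise $2^{-n}\le2^{14}\sqrt k\,2^{-k}$ and $r\ge m/(2k)$, so $h\le2^{15}k^{3/2}2^{-k}/m$. $\square$

### A.3 Proof of Theorem 2

**Lower bounds.** Take $\omega_1$ of norm $\varepsilon/(2m)$. For $\tau\in[0,1]$, write $s_t^\tau=s_{\tau\omega_1}(x_t)$. Let $E_t^\tau(y)$ be the indicator that $y_j=\mathbf 1\{s_j^\tau>s_t^\tau\}$ for all $j\ne t$.

For almost every $x$, the scores are distinct for all but finitely many $\tau$. If $y$ is a threshold labelling of these scores, then $E_t^\tau(y)=1$ exactly for the lowest clicked item and the highest non-clicked item. Otherwise $E_t^\tau(y)=0$ for all $t$. Expression (2) is Lipschitz in $\tau$, and integrating its derivative gives
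$$P_{\omega_1}(y\mid x)-P_0(y\mid x)=\sum_{t=1}^m\int_0^1f(s_t^\tau)\,\langle\omega_1,z_t\rangle\,(2y_t-1)\,E_t^\tau(y)\,d\tau. \tag{3}$$

Define the bot $Q_t^\pm$ as follows. It draws $\tau$ uniformly and answers $\mathbf 1\{s_j^\tau>s_t^\tau\}$ for all $j\ne t$. It clicks item $t$ with probability
$$\frac12\pm\frac{(1-\varepsilon)m}{2\varepsilon}\,f(s_t^\tau)\langle\omega_1,z_t\rangle\ \in[0,1].$$
Let $Q^\pm=\frac1m\sum_tQ_t^\pm$. By (3),
$$(1-\varepsilon)P_0+\varepsilon Q^+=(1-\varepsilon)P_{\omega_1}+\varepsilon Q^- .$$
The two-point bound gives $R^{\rm cl}\ge\varepsilon/(4m)$.

Since the items are exchangeable, the law of the unordered session under $Q_t^\pm$ does not depend on $t$. Against an order-blind learner, we may thus replace $Q^\pm$ by $Q_1^\pm$. These two bots use the first item as their threshold, so they are online. Hence $R^{\rm set}\ge\varepsilon/(4m)$.

**Upper bounds.** We give one order-blind learner that withstands clairvoyant bots. For $\omega\in\Omega$, consider the clicked items of a session with $s_\omega\in[1/8,7/8]$. Let $T(\omega)$ be the $z$-coordinate of the one with the lowest score $s_\omega$, or $0$ if there is none.

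Write $\omega^*-\omega=\delta e$ with $\|e\|=1$. An honest user clicks an item with $s_\omega=s$ exactly when $\delta\langle e,z\rangle>a-s$. Given $a$ and the score $s$ of the chosen item, (F) shows that its $z$-coordinate is uniform on the part of the ball defined by this inequality. Its mean is a nonnegative multiple of $e$. The multiple is $0$ if $s\ge a+\delta$, and at least $c$ if $s\le a$.

A nonzero multiple requires an item with $|s-a|<\delta$, which has probability at most $2m\delta$. Conversely, each item has probability at least $c\delta$ of satisfying $s\in[a-\delta/4,a]$ and $\langle e,z\rangle>1/4$, and it is then clicked. For honest users, we obtain
$$c\min\{1,m\delta\}\le\|\mathbb E\,T(\omega)\|\le2m\delta. \tag{4}$$

Let $\hat\omega$ minimize the norm of the empirical mean of $T(\omega)$ over an $(\varepsilon/m)$-net of size at most $(Cm/\varepsilon)^d$. Bots shift each conditional mean by at most $2\varepsilon$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-N^{-2}$ all empirical means are within $3\varepsilon$ of the honest means. Comparing $\hat\omega$ with the net point nearest to $\omega^*$, (4) gives $c\min\{1,m\|\hat\omega-\omega^*\|\}\le8\varepsilon$. For $\varepsilon_0$ small enough, the expected error is at most $C\varepsilon/m$. $\square$

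### A.4 Proof of Theorem 3

**Lower bound.** Let $\mathcal T_j$ be the set of words stopped at the $B$-th block or at length $j$. Such a word has the form $1^{e_1}0^{e_2}\cdots1^{e_{2B-1}}0^{e_{2B}}$ with $0\le e_i\le j$, followed by a final $1$ exactly when $\sum_ie_i<j$. So $|\mathcal T_j|\le G:=(j+1)^{2B}$.

Call position $t$ *free* if $v_t$ lies above all earlier non-clicked values and below all earlier clicked values. At any other position, only one answer is consistent with a threshold on $v$.

The strategy $Q$ draws a uniform word from $\mathcal T_j$. It uses the successive letters of this word at the free positions, and answers $0$ there once the word is exhausted. At the other positions, it gives the consistent answer.

Suppose that $y\in Y(x)$ has at most $j$ free positions, and let $y'$ be its subword at these positions. Deleting letters never increases the number of occurrences of $01$. No proper prefix of $y$ has $B$ blocks, so the same is true of $y'$. Hence $y'$ is a prefix of a word in $\mathcal T_j$, and $Q(y\mid x)\ge1/G$. With $j=m$, Lemma 1 gives $R^B\ge c\,\varepsilon m^{-2B}$.

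Now take $j=\lceil3\log N/\log\log N\rceil$, and extend the item sequence to an infinite one. Let $L$ be the time at which the $B$-th pair of positions $(2i-1,2i)$ with $v_{2i-1}<1/4$ and $v_{2i}>3/4$ is completed. Each such pair closes a block for every honest user. All words of $Y(x)$ therefore have length at most $L$, and $|Y(x)|\le L+1$.

The variable $L/2$ is a sum of $B$ independent geometric variables with parameter $1/16$. For $n=\lceil C\log N\rceil$ with $C$ large, we get $\mathbb E[(L+1)\mathbf 1\{L>n\}]\le N^{-2}$.

Among the free positions of a word in $Y(x)$, the non-clicked values increase with time, the clicked values decrease, and the former are all below the latter. The answers at $j$ free positions thus determine the relative order of their values. By a union bound over positions and answers, some word of $Y(x)$ has $j$ free positions among the first $n$ with probability at most
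$$\binom nj\frac{2^j}{j!}\le\Big(\frac{2e^2n}{j^2}\Big)^j=N^{-3+o(1)}.$$
The expected number of words of $Y(x)$ with $Q<1/G$ is then at most $N^{-2}+(n+1)N^{-3+o(1)}\le1/(2N)$. Lemma 1 gives $R^B\ge c\,\varepsilon(\log\log N/\log N)^{2B}$.

**Upper bound.** Let $M=\min\{m,\log N/\log\log N\}$ and $n=\lfloor M/(2(2B+2)^2)\rfloor$. All windows have length one.

If $n<3$, then $M$ is bounded and an error $O(\varepsilon)$ suffices. Take $\kappa=4\varepsilon$, draw $g$ uniformly in $[1/4,3/4]$, and request $A^-(g)$ and then $A^+(g)$. A capped learner always sees the first two items. The weight is at most $C/\varepsilon^2$, and $|g-a|<\kappa$ has probability at least $8\varepsilon$. Lemma 4 applies.

Suppose that $n\ge3$. Let $h=\frac58n^{-2B}$ and $\kappa=4\varepsilon h\le h/8$. Draw $g_0$ uniformly in $[1/8,1/8+h]$, and cut $[g_0,g_0+5/8]$ into cells of length $h$. This interval contains $[1/4,3/4]$ and lies in $[1/8,7/8]$. To *query* an inner grid point is to request a score $s_\omega$ within $h/8$ of it. The probe starts from the whole interval and has $2B$ phases.

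- In each of the first $2B-1$ phases, it cuts the current interval into $n$ equal parts. In odd phases, it queries the $n-1$ cut points in decreasing order until the first non-click. In even phases, it queries them in increasing order until the first click. It keeps the part in which the answers place the threshold.
- In the last phase, $n$ cells remain. The probe visits their midpoints $g$ in increasing order and requests $A^-(g)$ and then $A^+(g)$ at each. It stops at the first click.

Whatever the answers, the non-clicks in phases $2i-1$ and $2i$ are consecutive. Each block closes at the end of a run of non-clicks, so the $B$-th block cannot close before the last item that the probe reads. A capped learner can therefore run the probe.

The probe reads at most $(2B+1)n\le m$ items, and each requested set has mass at least $c\kappa\ge c(\log N)^{-2B-1}$. By the choice of $n$, we have $w\le\sqrt N$ for large $N$.

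With probability $2\kappa/h=8\varepsilon$, the threshold $a$ is within $\kappa$ of the midpoint of its cell. Every queried item then has a score at distance at least $h/4>\kappa$ from $a$. So does every item of the last phase that lies in another cell. If $\|\omega^*-\omega\|\le\kappa$, an honest user answers all these items according to $s_\omega$. The probe then reaches the cell of $a$, and the user objects by (b). Lemma 4 gives $R^B\le12\kappa\le C\varepsilon M^{-2B}$. $\square$

### A.5 Proof of Theorem 4

**Lower bounds.** Let the bots of the earlier constructions also flip each final answer independently with probability $\nu$. Online bots remain online. Under both hypotheses, the same random transformation is then applied to the ordered or unordered data. This cannot increase the total variation distance.

**Upper bound.** We use the following result of Feige, Raghavan, Peleg and Upfal (1994). Suppose that each comparison is wrong independently with probability $\nu<1/2$. Then a point can be located among $2^n$ consecutive intervals, with probability at least $3/4$, using at most $C_\nu n$ adaptive comparisons with their endpoints.

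Let $n=\lfloor c\min\{m,k\}\rfloor$ with $c$ small. If $n<3$, the claim is trivial. Otherwise, take the randomly shifted grid of Section A.4 with $h=\frac58\,2^{-n}$, and let $\kappa=h/8$. The probe runs the noisy search by querying inner grid points. It then requests $A^-(g)$ and $A^+(g)$ at the midpoint of the cell found, and receives answers $y^-$ and $y^+$. For small $c$, it reads at most $m$ items, and $w\le(C2^n)^{C_\nu n+2}\le N^{1/4}$.

Suppose that $\|\omega^*-\omega\|\le\kappa$. With probability $1/4$, an honest threshold is within $\kappa$ of the midpoint of its cell. As in Section A.4, the queries are then exact comparisons followed by independent flips. By (b),
$$\mathbb E[w(y^+-y^-)]\ge\beta:=\tfrac3{16}(1-2\nu).$$
If instead $\|\omega^*-\omega'\|\le\kappa$, this expectation is at most $0$, by the order of the true scores in (a). For an online bot, it lies in $[-1,1]$ by (1).

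Run PROBE with $S$ equal to the average of $w(y^+-y^-)$, and with the threshold $\beta/2$ in place of $2\varepsilon$. For $\varepsilon_0\le\beta/8$, the conditional means are at least $3\beta/4$ in the first case and at most $\beta/8$ in the second. By the Azuma–Hoeffding inequality, each of these tests fails with probability at most $\exp(-c\sqrt N)$. The union bound in the proof of Lemma 4 gives an expected error of at most $12\kappa\le C\,2^{-c\min\{m,k\}}$. $\square$
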